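# A Bayes factor threshold for using gene sets, or any other prior, in weak Gaussian factor models

Claude

*Autonomous unpublished manuscript*

## Abstract

Pathway-based factor models use annotated gene sets to improve on principal component analysis (PCA), and should do little damage when the annotations are uninformative. We determine how little damage is possible. The *harm* of an estimator of the loading subspace is its largest excess risk over PCA, across all loadings and noise levels, under a weighted squared-sine loss. We consider Gaussian models with isotropic noise, a fixed and known number of factors, and a number of genes proportional to the sample size $n$. For an arbitrary prior on loadings of bounded strength, a harm of $\varepsilon$ places a threshold at $1/\varepsilon$ on the Bayes factor of the prior against its random rotation. The threshold is sharp up to powers of $n$. Below it, every estimator with harm at most $\varepsilon$ agrees asymptotically with PCA. Above it, such an estimator can match, to any fixed accuracy, any given procedure that leaves a small fraction of the samples unused. This estimator is randomized and partly non-constructive. For the gene-set prior of BASIL we obtain an explicit exponent $D$. The Bayes risk is attainable with harm $e^{-nr}$ if $r<D$, while no asymptotic improvement on PCA is possible if $r>D$. With two factors, the harm of BASIL itself does not tend to zero.

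## 1 Introduction

Expression studies record many genes on comparatively few subjects, so the directions in which genes co-vary are hard to estimate. Curated gene sets carry outside information about these directions. PLIER (Mao et al., 2019) uses it through a penalized factorization with nonnegative loadings. BASIL (Mauri et al., 2026) writes the loadings as $\Lambda=C\Gamma+\Psi$, where $C$ encodes the gene sets, and learns how much to shrink each part. Its authors prove that, with pervasive factors, the estimated prior variance of an inactive part tends to zero.

Annotations can be wrong, however, and a stronger form of adaptivity is desirable. An estimator should collect the full benefit of informative gene sets while being almost no worse than PCA for *every* loading matrix. We ask how good this second guarantee can be.

The closest work concerns shrinking sample eigenvectors toward a target subspace. Projected PCA (Fan et al., 2016) imposes the target. James–Stein versions adapt to it (Shkolnik, 2022; Goldberg and Kercheval, 2023; Yoon and Jung, 2025; Seong et al., 2026). Their guarantees compare limiting accuracies, and so do not measure an excess risk that tends to zero. Exact domination is not to be expected, since a best equivariant rule under a compact group is a Bayes rule; see also McCormack and Hoff (2022). Our question is a restricted Bayes problem in the sense of Hodges and Lehmann (1952). For normal means, such problems were studied by Efron and Morris (1971), Bickel (1983) and Koenker and Gu (2026).

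We solve the problem asymptotically for Gaussian data with isotropic noise, a fixed and known number of factors, proportional dimensions and the loss (1) below. The prior must have bounded factor strengths but is otherwise arbitrary. It may describe a subspace, sparse combinations of pathways or nonnegative loadings, and its factors may be too weak for PCA to detect. One statistic governs all these cases: the Bayes factor of the prior against a randomly rotated copy of itself. An estimator with harm $\varepsilon$ can use the prior when this factor exceeds $1/\varepsilon$, and cannot otherwise, up to powers of $n$. On the favorable side of the threshold, the only statistical costs are a small holdout sample and a small tolerance in the loss.

The main step is a finite-sample result that turns any test of rotation invariance into an estimator. Its gain over PCA is at least a polynomially small multiple of the power minus twice the level. Gaussian isoperimetry then shows that this small gain pays for all the errors of a validated pretest estimator. We use the connection between risk and Dirichlet forms due to Brown (1971) and Stein (1981). The lower bound is a change of measure in the spirit of Brown and Low (1996).

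## 2 Prior information under a limit on harm

### 2.1 Setup

Let $Y=M\Lambda^\top+\sigma E$ be the $n\times p$ expression matrix. Here $\Lambda$ is $p\times k$, and $M$ and $E$ have independent standard normal entries. The rows of $Y$ have covariance $\Sigma=\Lambda\Lambda^\top+\sigma^2I$. We write $\vartheta=(\Lambda,\sigma)$ and assume $n>k$ and $p>2k$.

The *strengths* $\theta_1\ge\dots\ge\theta_k\geq 0$ are the leading eigenvalues of $\Lambda\Lambda^\top/\sigma^2$, with eigenvectors $u_h$. Put $\Omega=I-\sigma^2\Sigma^{-1}$, so that $0\preceq\Omega\preceq I$. An estimator is a possibly randomized orthogonal projection $Q$ of rank $k$, with loss

$$
L(Q)=\operatorname{tr}\{\Omega(I-Q)\}=\sum_{h=1}^k\frac{\theta_h}{1+\theta_h}\|(I-Q)u_h\|^2. \tag{1}
$$

The weights are those with which the directions $u_h$ enter the likelihood. For one factor, or equal strengths, (1) is a multiple of the usual squared-sine distance.

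Let $S=Y^\top Y$ have eigenvalues $\ell=(\ell_1\ge\dots\ge\ell_p)$. PCA is the projection $\hat P$ onto its $k$ leading eigenvectors. The gain and the harm of $Q$ are

$$
\Delta_\vartheta(Q)=\mathbb E_\vartheta\{L(\hat P)-L(Q)\},\qquad H(Q)=\sup_\vartheta\{-\Delta_\vartheta(Q)\}.
$$

The supremum runs over all $\Lambda$ and all $\sigma>0$.

### 2.2 Prior distributions and rotation Bayes factors

Let $\pi$ be any prior on $\Lambda$, with $\sigma=1$. Let $f_\vartheta(S)$ be the likelihood ratio of $\vartheta$ against $(0,1)$. With $dO$ denoting Haar probability on $SO(p)$, define

$$
Z_\pi(S)=\int f_{(\Lambda,1)}(S)\,d\pi,\qquad \bar Z_\pi(S)=\int Z_\pi(O^\top SO)\,dO,\qquad \mathrm{BF}=Z_\pi/\bar Z_\pi .
$$

The denominator is the marginal likelihood of the prior $\bar\pi$ obtained by rotating $\Lambda$ at random. Thus $\mathrm{BF}$ measures the evidence for the *orientation* proposed by $\pi$.

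A set $A$ of matrices has *level* $\alpha$ if $\int 1_A(O^\top SO)\,dO\le\alpha$ for every $S$. The rotation average of $\mathrm{BF}$ is one, so $\{\mathrm{BF}\ge1/\varepsilon\}$ has level $\varepsilon$ by Markov's inequality.

### 2.3 Construction of the estimator

Suppose $p/n\to\gamma\in(0,\infty)$. Fix a strength bound $\bar\theta\ge1$, a tolerance $\eta\in(0,1)$ and a harm budget $\varepsilon\in(0,1]$. Let $\delta$ be any nonrandomized estimator that ignores the last $\lfloor\eta n\rfloor$ rows. Set $L_0=4(1+\bar\theta)(1+\sqrt\gamma)^2$, $B=2eL_0e^{4kL_0}$ and

$$
\mathcal E_j=\{\ell_1\le jL_0n,\ |\operatorname{tr}S/(np)-1|\le jn^{-1/3}\},\qquad j=1,2.
$$

If $\varepsilon<e^{-kL_0n}$ we return $\hat P$. Otherwise we take four steps.

1. **Assess PCA.** Let $\lambda(\theta)=(1+\theta)(1+\gamma/\theta)$ for $\theta>\sqrt\gamma$, and $\lambda(\theta)=(1+\sqrt\gamma)^2$ otherwise. Put
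$$\nu(\theta)=\frac{\theta\lambda'(\theta)}{\lambda(\theta)}=\frac{(\theta^2-\gamma)_+}{(1+\theta)(\theta+\gamma)}.$$
Let $\hat\theta_h\ge\sqrt\gamma$ solve $\lambda(\hat\theta_h)=\max\{\ell_h/n,(1+\sqrt\gamma)^2\}$. Estimate $\operatorname{tr}(\Omega\hat P)$ by $\hat\nu_P=\sum_{h\le k}\nu(\hat\theta_h)$.

2. **Assess $\delta$.** Choose a polynomial $\sum_{j=0}^db_jx^j$ within $\eta/(15k)$ of $1-1/x$ on $[1/2,B]$. Form $d$ disjoint blocks of $\lfloor\eta n/d\rfloor$ held-out rows, with uncentered sample covariances $\hat\Sigma_j$. Estimate $\operatorname{tr}(\Omega\delta)$ by $\hat\nu_\delta=\sum_jb_j\operatorname{tr}(\delta\hat\Sigma_1\cdots\hat\Sigma_j)$. Related moment estimates appear in Kong and Valiant (2017).

3. **Switch.** Put $Q'=\delta$ if $\mathcal E_1$ holds, $\mathrm{BF}\ge n^c/\varepsilon$ and $\hat\nu_\delta\ge\hat\nu_P+2\eta/5$. Otherwise put $Q'=\hat P$. The constant $c$ is chosen in the proof.

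4. **Compensate.** With probability $1-1/n$ return $Q'$. Otherwise return the estimator $Q_A$ of Theorem 1(b), with $\mathcal E=\mathcal E_2$ and $A=\mathcal E_2\cap\{\mathrm{BF}\ge1/\varepsilon\}$.

### 2.4 Theoretical support

We write $\mathbb P_\pi$ and $\mathbb E_\pi$ for the joint law of $(\Lambda,Y)$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The first result needs no asymptotics and no condition on the strengths.

**Theorem 1.**

(a) *For every prior $\pi$ and every estimator $Q$,*
$$
H(Q)\ge\mathbb E_\pi\left[\frac{\rho(\ell)}{\mathrm{BF}}\,\|Q-\hat P\|_F^2\right],\qquad
\rho(\ell)=\frac{(\ell_k-\ell_{k+1})\,\mathbb E_\pi(\|\Omega\|_F^2\mid\ell)}{4p^2(2+\ell_1)^6}.
$$

(b) *Let $\mathcal E\subset\{\ell_1\le\bar\ell\}$ be an event determined by $\ell$, and let $A\subset\mathcal E$ have level $\alpha$. There is an estimator $Q_A$, equal to $\hat P$ outside $\mathcal E$, such that for every $\vartheta$ with $\sigma^2\ge1/2$,*
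$$
\Delta_\vartheta(Q_A)\ge\frac{\sigma^2}{25p^4\bar\ell^{\,2}}\{\mathbb P_\vartheta(A)-2\alpha\}.
$$

Part (a) says that a departure from PCA has a price inversely proportional to the Bayes factor. Part (b) says that any event that is rare under rotations can be exploited at a price proportional to its level. The gain in (b) is small, and the next theorem upgrades it under two conditions.

**Assumption 1.** *The number $k$ is fixed and known, and $p/n\to\gamma\in(0,\infty)$.*

The number of genes may be larger or smaller than the sample size.

**Assumption 2.** *The priors $\pi=\pi_n$ satisfy $\pi(1/\bar\theta\le\theta_1\le\bar\theta)\to1$ for a constant $\bar\theta\geq1$.*

This replaces the pervasive factors of Mauri et al. (2026), for which the loss of PCA already tends to zero. It restricts only the prior. The harm still ranges over all parameters.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\varepsilon_n\in(0,1]$ be arbitrary.*

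(a) *If $H(Q_n)\le\varepsilon_n$, then in $\mathbb P_\pi$-probability*
$$\|Q_n-\hat P\|_F\,1\{\mathrm{BF}\le n^{-12}/\varepsilon_n\}\to0 .$$

(b) *For each $\eta\in(0,1)$ there is $c=c(\eta,k,\gamma,\bar\theta)$ with the following property. For any nonrandomized estimators $\delta_n$ that ignore the last $\lfloor\eta n\rfloor$ rows, the estimators $Q_n$ of Section 2.3 satisfy $H(Q_n)\le\varepsilon_n$ for all large $n$. Moreover, uniformly over $\sigma=1$ and $\theta_1\le\bar\theta$,*
$$
\mathbb P_\vartheta\Big[L(Q_n)>\min\{L(\delta_n),L(\hat P)\}+\eta,\ \ \mathrm{BF}\ge n^c/\varepsilon_n\Big]\to0 .
$$

The two thresholds differ only by a power of $n$, although the Bayes factor can be exponentially large. The harm budget therefore acts as a significance level for the prior.

Not knowing a hyperparameter costs little. Suppose $\pi$ is the uniform mixture of $\pi_1,\dots,\pi_N$. Under $\pi_j$, the ratio $\bar Z_\pi/\bar Z_{\pi_j}$ has mean one, so $\mathrm{BF}_\pi\ge\mathrm{BF}_{\pi_j}/(Nn)$ with probability at least $1-1/n$.

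## 3 Application to the BASIL prior

Let $P_1$ project onto the column space of the gene-set matrix $C$, of rank $q$, and put $P_2=I-P_1$. With $\sigma=1$, the BASIL prior gives $\Lambda$ independent columns with law $N(0,\tau_\Gamma^2P_1+\tau_\Psi^2P_2)$. Suppose that

$$
q/n\to\gamma_1>0,\quad (p-q)/n\to\gamma_2>0,\quad q\tau_\Gamma^2=\beta_1,\quad (p-q)\tau_\Psi^2=\beta_2, \tag{2}
$$

where $\beta_1,\beta_2\ge0$ are fixed and $\beta=\beta_1+\beta_2>0$. All strengths then tend to $\beta$ in probability. For $0\le m<1$ define

$$
\phi(m)=m+\log(1-m)+\sum_{j=1}^2\Big\{\beta_jm-\gamma_j\log\Big(1+\frac{\beta_jm}{\gamma_j}\Big)\Big\}.
$$

Define $\phi_0$ in the same way, with the sum replaced by a single term for $(\beta,\gamma)$. Let $m_\star$ and $m_0$ be the maximizers of $\phi$ and $\phi_0$, and set

$$
D=\frac k2\{\phi(m_\star)-\phi_0(m_0)\},\qquad \mathcal R(m)=\frac k{1+\beta}\Big(\beta-\frac m{1-m}\Big).
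$$

**Theorem 3.** *Under Assumption 1 and (2), $n^{-1}\log\mathrm{BF}\to D$ in $\mathbb P_\pi$-probability. PCA has limiting risk $\mathcal R(m_0)$, the limiting Bayes risk is $\mathcal R(m_\star)$, and*

$$
\lim_{n\to\infty}\ \inf_{Q:\,H(Q)\le e^{-nr}}\mathbb E_\pi L(Q)=
\begin{cases}\mathcal R(m_\star),&0\le r<D,\\ \mathcal R(m_0),&r>D.\end{cases}
$$

*If $\beta_1/\gamma_1\ne\beta_2/\gamma_2$ and $\beta_1^2/\gamma_1+\beta_2^2/\gamma_2>1$, then $D>0$ and $\mathcal R(m_\star)<\mathcal R(m_0)$. Otherwise $D=0$ and the two risks coincide.*

There is thus no gradual trade-off on the exponential scale: the smallest fixed improvement on PCA costs as much as the largest. For example, take $k=1$, $(\gamma_1,\gamma_2)=(1,9)$ and $(\beta_1,\beta_2)=(2,0)$. PCA misses the factor and has risk $2/3$, whereas the gene sets allow risk $1/3$. Every risk in $[1/3,2/3)$ has the same price, with exponent $D=3/4-\log2$.

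The unrestricted Bayes risk is not our contribution. Formulas of this type, and the weighted PCA behind them, appear in Behne and Reeves (2022), Hong et al. (2023) and Baharav et al. (2025). We derive the version needed here for completeness.

BASIL itself can be far from the optimal harm.

**Proposition 1.** *Let Assumption 1 hold with $k=2$, and let $q/n\to\gamma_1\in(0,\gamma)$. Let $Q_n$ project onto the column space of the BASIL posterior mean of $\Lambda$, computed with its empirical Bayes variances. Then $\liminf_nH(Q_n)>0$.*

## 4 Discussion

In the model studied here, gene sets can be used with an exponentially small worst-case cost, and a Bayes factor determines that cost. Theorem 2 applies equally to priors with sparse pathway coefficients or nonnegative loadings, although we have evaluated the exponent only for the BASIL prior.

Three limitations remain. The estimator $Q_A$ comes from a separation argument, so we provide no efficient algorithm. Theorem 1 covers pervasive factors, but Theorem 2 does not. Finally, the proofs rely on rotation invariance and the weights in (1). They do not treat gene-specific noise variances or Frobenius loss for the full covariance matrix.

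---

# Supplementary Material

## S.1 Proofs of theoretical results

Let $\mathbb P_0$ be the law with $\vartheta=(0,1)$. Under it, $S$ can be represented as $V\operatorname{diag}(\ell)V^\top$, where $V$ is Haar on $SO(p)$ and independent of $\ell$. We regard functions of $S$ as functions of $(\ell,V)$, and write $\omega=V^\top\Omega V$.

Let $\partial_{ab}$ be the derivative at $t=0$ when the columns $(v_a,v_b)$ of $V$ are replaced by $(v_a\cos t+v_b\sin t,\ v_b\cos t-v_a\sin t)$. Haar invariance gives $\int\partial_{ab}F\,dV=0$ for smooth $F$. Since $\Sigma^{-1}=(I-\Omega)/\sigma^2$,

$$
\partial_{ab}\log f_\vartheta=(\ell_a-\ell_b)\,\omega_{ab}/\sigma^2. \tag{S.1}
$$

We put $|\nabla F|^2=\sum_{h\le k<i}(\partial_{hi}F)^2$.

### Proof of the main results

**Proof of Theorem 1(a).** Under $\bar\pi$ we have $\Omega=O\Omega_0O^\top$, where $\Omega_0$ comes from $\pi$ and $O$ is Haar. Given $Y$ and $\Omega_0$, the matrix $\omega$ has the law in Proposition 2. Its mean is therefore diagonal, with decreasing entries $\mu_a$.

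Write $Q_{aa}=v_a^\top Qv_a$. Then $\sum_{a\le k}(1-Q_{aa})=\sum_{a>k}Q_{aa}=\|Q-\hat P\|_F^2/2$. The conditional mean of $L(Q)-L(\hat P)$ is

$$
\sum_{a\le k}\mu_a(1-Q_{aa})-\sum_{a>k}\mu_aQ_{aa}\ \ge\ \frac{\mu_k-\mu_{k+1}}2\,\|Q-\hat P\|_F^2 .
$$

Insert the bound of Proposition 2 and average. Under $\bar\pi$, the posterior mean of $\|\Omega\|_F^2$ depends only on $\ell$. Also, $(\|\Omega\|_F,\ell)$ has the same law under $\pi$ and $\bar\pi$. Hence $H(Q)\ge\mathbb E_{\bar\pi}[\rho(\ell)\|Q-\hat P\|_F^2]$. The likelihood ratio of $\pi$ against $\bar\pi$ is $\mathrm{BF}$, which gives the result. ∎

**Proof of Theorem 1(b).** Take finitely many parameters $\vartheta_j$ with $\sigma_j^2\ge1/2$, and probability weights $\pi_j$. We first satisfy the inequality on average. Put

$$
Z=\sum_j\pi_jf_{\vartheta_j},\qquad \tilde Z=\sum_j\pi_j\sigma_j^2f_{\vartheta_j}\ge Z/2,\qquad K=Z^{-1}\sum_j\pi_jf_{\vartheta_j}V^\top\Omega_jV .
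$$

Then $0\preceq K\preceq I$, and (S.1) gives $\partial_{hi}\tilde Z=(\ell_h-\ell_i)ZK_{hi}$.

Split $V=(V_1,V_2)$ after column $k$, and let $K_{21}$ be the lower left block of $K$. On $\mathcal E$, let $Q$ project onto the span of $V_1+V_2K_{21}$. This span depends only on $S$. Elsewhere let $Q=\hat P$. By Proposition 3(a),

$$
\sum_j\pi_j\Delta_{\vartheta_j}(Q)\ge\mathbb E_0\big[1_{\mathcal E}Z\|K_{21}\|_F^2\big]
\ge\mathbb E_0\Big[1_{\mathcal E}\frac{|\nabla\tilde Z|^2}{2\bar\ell^{\,2}\tilde Z}\Big]
=\frac2{\bar\ell^{\,2}}\,\mathbb E_0\big[1_{\mathcal E}|\nabla\tilde Z^{1/2}|^2\big].
$$

Fix $\ell$ and put $F=\tilde Z^{1/2}$. Since $A$ has level $\alpha$, splitting $F$ into its Haar mean and the remainder gives

$$
\int_AF^2\,dV\le2\operatorname{Var}(F)+2\alpha\int F^2\,dV .
$$

Proposition 3(b) now yields

$$
\sum_j\pi_j\Delta_{\vartheta_j}(Q)\ge\frac1{25p^4\bar\ell^{\,2}}\sum_j\pi_j\sigma_j^2\{\mathbb P_{\vartheta_j}(A)-2\alpha\}. \tag{S.2}
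$$

It remains to remove the averaging. Let $\mathcal D$ consist of the measurable functions of $S$ that take values in the convex hull of the rank-$k$ projections and equal $\hat P$ outside $\mathcal E$. Each is the conditional mean of a randomized estimator with the same gain. The set $\mathcal D$ is convex and weak-* compact in $L^\infty(\mathbb P_0)$, and each $\Delta_\vartheta$ is affine and continuous on it.

Suppose no element of $\mathcal D$ met the required inequalities at some finite set of parameters. A separating hyperplane would then give weights for which (S.2) fails throughout $\mathcal D$, a contradiction. By the finite intersection property, one element meets all the inequalities. ∎

**Proof of Theorem 2(a).** The following three bounds hold with $\mathbb P_\pi$-probability tending to one.

1. $\ell_1\le L_0n$, by the standard bound on the norm of a Gaussian matrix.
2. $\ell_k-\ell_{k+1}\ge n^{-2}$, by Proposition 4 with $x=\sqrt{L_0n}$ and $u=1/n$.
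3. $\mathbb E_\pi(\|\Omega\|_F^2\mid\ell)\ge1/n$. Indeed, $\theta_1\ge1/\bar\theta$ implies $\|\Omega\|_F\ge(1+\bar\theta)^{-1}$. So the probability that the bound fails and $\theta_1\ge1/\bar\theta$ is at most $(1+\bar\theta)^2/n$.

On their intersection $\mathcal A$, we have $\rho(\ell)\gtrsim n^{-11}$. Theorem 1(a) gives

$$
\mathbb E_\pi\big[\|Q_n-\hat P\|_F^2\,;\ \mathcal A,\ \mathrm{BF}\le n^{-12}/\varepsilon_n\big]\lesssim n^{-1}. \qquad∎
$$

**Proof of Theorem 2(b).** We drop the index $n$ and take $n$ large. For $\sigma=1$, the likelihood is proportional to $\exp\{\operatorname{tr}(\Omega S)/2\}$, with $\operatorname{tr}\Omega\le k$. Hence

$$
\mathrm{BF}(S)\le e^{k\ell_1/2},\qquad|\log\mathrm{BF}(S')-\log\mathrm{BF}(S)|\le k\|S'-S\|. \tag{S.3}
$$

Also $\mathbb P_\vartheta(\mathcal E_1)\to1$ uniformly over $\sigma=1$ and $\theta_1\le\bar\theta$. If $\varepsilon<e^{-kL_0n}$, then $\mathrm{BF}<1/\varepsilon$ on $\mathcal E_1$, and $\hat P$ has both required properties. So assume $\varepsilon\ge e^{-kL_0n}$, and put

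$$
\Theta=\{\vartheta:\ \|\Sigma\|\le B,\ |\sigma^2-1|\le4n^{-1/3}\}.
$$

*Accuracy.* By Proposition 5, uniformly on $\Theta$, both estimates in Section 2.3 have error at most $\eta/5$ except with probability $e^{-c_1n}$. Suppose both are this accurate. If we switch, then $L(\delta)\le L(\hat P)$. If $\hat\nu_\delta<\hat\nu_P+2\eta/5$, then $L(\hat P)\le L(\delta)+4\eta/5$. Since $Q=Q'$ with probability at least $1-1/n$, the loss statement follows.

*Harm outside $\Theta$.* The estimator equals $\hat P$ outside $\mathcal E_2$, so $-\Delta_\vartheta(Q)\le k\,\mathbb P_\vartheta(\mathcal E_2)$. If $\|\Sigma\|>B$, then $\ell_1$ stochastically dominates $B\chi_n^2$, and

$$
\mathbb P_\vartheta(\mathcal E_2)\le(2eL_0/B)^{n/2}=e^{-2kL_0n}.
$$

Otherwise $\|\Sigma\|\le B$ and $|\sigma^2-1|>4n^{-1/3}$. The mean of $\operatorname{tr}S/(np)$ is $\sigma^2+O(1/p)$, and Bernstein's inequality gives $\mathbb P_\vartheta(\mathcal E_2)\le2e^{-c'n^{4/3}}$ for a constant $c'>0$. In both cases $-\Delta_\vartheta(Q)\le\varepsilon$.

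*Harm on $\Theta$.* Fix $\vartheta\in\Theta$. Let $\mathcal B$ be the event that we switch and $L(\delta)>L(\hat P)$. Then

$$
\Delta_\vartheta(Q')\ge-k\,\mathbb P_\vartheta(\mathcal B),\qquad \mathbb P_\vartheta(\mathcal B)\le e^{-c_1n},
$$

where $c_1$ does not depend on $c$. We show that $A$ is much more probable than $\mathcal B$. We may assume $\mathbb P_\vartheta(\mathcal B)>0$.

Write $Y=\Xi\Sigma^{1/2}$ with $\Xi$ standard Gaussian. Let $\mathcal B^t$ be the neighborhood of $\mathcal B$ of Frobenius radius $t=9\log n/\sqrt{c_1n}$ in the variable $\Xi$. The Gaussian isoperimetric inequality (Borell, 1975) states that $\mathbb P_\vartheta(\mathcal B^t)\ge\Phi(x+t)$ when $\mathbb P_\vartheta(\mathcal B)=\Phi(x)$. Here $x\le-\sqrt{c_1n}$, and $(\log\Phi)'(y)\ge|y|$ for $y<0$. Therefore

$$
\mathbb P_\vartheta(\mathcal B^t)\ge e^{t(\sqrt{c_1n}-t)}\,\mathbb P_\vartheta(\mathcal B)\ge n^8\,\mathbb P_\vartheta(\mathcal B).
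$$

Each $Y'\in\mathcal B^t$ lies within $t\sqrt B$ of some $Y\in\mathcal B$, and $\|Y\|\le\sqrt{L_0n}$. Thus $\|S'-S\|\le c_2\log n$, with $c_2=27\sqrt{BL_0/c_1}$. Since $S\in\mathcal E_1$, this implies $S'\in\mathcal E_2$.

Choose $c=kc_2$. Then (S.3) gives $\mathrm{BF}(S')\ge1/\varepsilon$. Hence $\mathcal B^t\subset A$, and $\mathbb P_\vartheta(A)\ge n^8\,\mathbb P_\vartheta(\mathcal B)$.

The set $A$ has level $\varepsilon$. Theorem 1(b), with $\bar\ell=2L_0n$, gives

$$
\Delta_\vartheta(Q)\ge-k\,\mathbb P_\vartheta(\mathcal B)+a_n\{\mathbb P_\vartheta(A)-2\varepsilon\},\qquad a_n=\frac{\sigma^2}{100L_0^2p^4n^3}\asymp n^{-7}.
$$

Since $a_nn^8\ge k$ for large $n$, the right side is at least $-2a_n\varepsilon\ge-\varepsilon$. ∎

**Proof of Theorem 3.** Proposition 6 gives $n^{-1}\log Z_\pi\to k\phi(m_\star)/2$ and the Bayes risk.

For the denominator, let $\bar f_\theta(\ell)$ be the rotation average of the likelihood ratio at strengths $\theta=(\theta_1,\dots,\theta_k)$. Directly from its definition, when $\ell_1=O(n)$,

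$$
|\log\bar f_\theta(\ell)-\log\bar f_{\theta'}(\ell')|\lesssim n\|\theta-\theta'\|_\infty+\|\ell-\ell'\|_\infty .
$$

Consider any prior under which $\theta\to(\beta,\dots,\beta)$ in probability. A suitable shrinking neighborhood of this point has prior probability tending to one. By Markov's inequality, so does its posterior probability given $\ell$. Hence $\log\bar Z=\log\bar f_{(\beta,\dots,\beta)}(\ell)+o_P(n)$.

The eigenvalues under two such priors can be coupled with $\|\ell-\ell'\|_\infty=o_P(n)$, by using the same Gaussian matrix and diagonal covariances. We may therefore replace $\pi$ by the prior with independent $N(0,\beta/p)$ entries. For that prior $\bar Z=Z$, and Proposition 6 with one block gives the limit $k\phi_0(m_0)/2$. This proves $n^{-1}\log\mathrm{BF}\to D$.

Solving $\phi_0'=0$ gives $m_0/(1-m_0)=(\beta^2-\gamma)_+/(\beta+\gamma)$. By Proposition 5, PCA has limiting risk $\mathcal R(m_0)$.

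If $r>D$, Theorem 2(a) shows that every feasible estimator has this same limiting risk, and PCA is feasible. If $r<D$, apply Theorem 2(b) to the optimal estimator of Proposition 6, computed without the held-out rows. Then let $\eta\downarrow0$, noting that $m_\star$ is continuous in $(\gamma_1,\gamma_2)$.

Finally,

$$
\phi'(m)=m\Big\{\sum_j\frac{\beta_j^2}{\gamma_j+\beta_jm}-\frac1{1-m}\Big\}, \tag{S.4}
$$

and the expression in braces is strictly decreasing. So the maximizer is unique, and $m_\star>0$ exactly when $\sum_j\beta_j^2/\gamma_j>1$. For $m>0$, the functions $xm-\log(1+xm)$ and $x^2/(1+xm)$ are strictly convex in $x\ge0$. Jensen's inequality gives $\phi>\phi_0$ and $\phi'>\phi_0'$ on $(0,1)$, unless $\beta_1/\gamma_1=\beta_2/\gamma_2$, in which case $\phi=\phi_0$. The last assertions follow. ∎

**Proof of Proposition 1.** Put $\gamma_2=\gamma-\gamma_1$. Take $\sigma=1$, $\theta_1>\theta_2>\sqrt\gamma$, and $u_j$ in the range of $P_j$ for $j=1,2$. The BASIL subspace is spanned by the vectors $(P_1+sP_2)v_h$, $h=1,2$, where

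$$
s=\frac{1+(n\hat\tau_1^2)^{-1}}{1+(n\hat\tau_2^2)^{-1}},\qquad
n\hat\tau_j^2=\frac{\sum_{h\le2}\ell_h\|P_jv_h\|^2}{2\hat\sigma^2\operatorname{rank}P_j},\qquad
\hat\sigma^2=\frac{\sum_{i>2}\ell_i}{(n-2)p}\to1 .
$$

For distinct strengths above $\sqrt\gamma$, Paul (2007) and Benaych-Georges and Nadakuditi (2011) give $\ell_h/n\to\lambda(\theta_h)$ and

$$
(u_h^\top v_l)^2\to x_h1\{h=l\},\qquad x_h=\frac{\theta_h^2-\gamma}{\theta_h(\theta_h+\gamma)} .
$$

The components of $v_1,v_2$ orthogonal to $u_1,u_2$ are jointly rotation invariant. Each therefore has a limiting fraction $\gamma_j/\gamma$ of its squared norm in the range of $P_j$. The two spanning vectors are asymptotically orthogonal. With $s$ now denoting its limit,

$$
u_2^\top Q_nu_2\to x_2'=\frac{s^2x_2}{s^2x_2+(1-x_2)(\gamma_1+s^2\gamma_2)/\gamma},
$$

which is less than $x_2$ when $s<1$.

Let $\theta_1\to\infty$ after $n$. Since $\lambda(\theta_1)(1-x_1)\to\gamma$, the limit of $n\hat\tau_2^2$ tends to a finite positive number, while that of $n\hat\tau_1^2$ diverges. Thus $s$ tends to a number below one, and $x_2-x_2'$ stays bounded away from zero. The gain on the first factor is at most $1-x_1\to0$. For a large fixed $\theta_1$, the limiting excess risk is therefore positive. ∎

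### Auxiliary results

**Proposition 2.** *Let $0\preceq\Omega\preceq I$ have rank at most $k$. Let $V$ have density proportional to $\exp\{\operatorname{tr}(\Omega V\operatorname{diag}(\ell)V^\top)/2\}$ on $SO(p)$. Then $\mathbb E\omega$ is diagonal, its entries $\mu_a$ are nonincreasing, and*

$$
\mu_k-\mu_{k+1}\ge\frac{(\ell_k-\ell_{k+1})\|\Omega\|_F^2}{2p^2(2+\ell_1)^6}.
$$

*Proof.* Changing the signs of two columns preserves the law of $V$, so the off-diagonal means vanish. For $a\ne b$ put $x_{ab}=\mathbb E\omega_{ab}^2$ and $y_{ab}=\mathbb E(\omega_{aa}-\omega_{bb})^2$. By (S.1),

$$
\mathbb E\,\partial_{ab}F=-(\ell_a-\ell_b)\,\mathbb E(F\omega_{ab}),\qquad\text{so}\qquad|\mathbb E\,\partial_{ab}F|\le\ell_1\mathbb E|F| .
$$

We apply this three times.

1. Taking $F=\omega_{ab}$ gives $\mu_a-\mu_b=(\ell_a-\ell_b)x_{ab}$.
2. For distinct $a,b,c$, we have $\partial_{ac}(\omega_{ab}\omega_{cb})=\omega_{cb}^2-\omega_{ab}^2$. Hence $x_{cb}-x_{ab}\le\ell_1\sqrt{x_{ab}x_{cb}}$, which gives $x_{cb}\le(1+\ell_1)^2x_{ab}$.
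3. We have $\partial_{ab}\{\omega_{ab}(\omega_{bb}-\omega_{aa})\}=(\omega_{aa}-\omega_{bb})^2-4\omega_{ab}^2$. Hence $y_{ab}-4x_{ab}\le\ell_1\sqrt{x_{ab}y_{ab}}$, which gives $y_{ab}\le(2+\ell_1)^2x_{ab}$.

Any pair of indices is reached from $\{k,k+1\}$ by at most two replacements. So every $x_{ab}$ and $y_{ab}$ is at most $(2+\ell_1)^6x_{k,k+1}$. On the other hand, since $p>2k$,

$$
\sum_{a\ne b}\Big(x_{ab}+\frac{y_{ab}}{2p}\Big)=\|\Omega\|_F^2-\frac{(\operatorname{tr}\Omega)^2}p\ge\frac{\|\Omega\|_F^2}2 .
$$

The left side is at most $p^2(2+\ell_1)^6x_{k,k+1}$. Combine this with the first identity. ∎

**Proposition 3.**

(a) *Let $0\preceq K\preceq I$ and $P=\operatorname{diag}(I_k,0)$. Let $Q$ project onto the column space of $\binom{I_k}{g}$. Then $\operatorname{tr}\{K(Q-P)\}\ge2\operatorname{tr}(K_{21}^\top g)-\|g\|_F^2$.*

(b) *Every smooth $F$ on $SO(p)$ satisfies $\operatorname{Var}(F)\le25p^4\int|\nabla F|^2\,dV$ under Haar measure.*

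*Proof.* (a) Use the singular vectors of $g$ as bases. Then $Q-P-\begin{pmatrix}0&g^\top\\ g&0\end{pmatrix}$ splits into a zero block and, for each singular value $s$, the block

$$
\frac{s^2}{1+s^2}\begin{pmatrix}-1&-s\\-s&1\end{pmatrix}.
$$

This block has eigenvalues $\pm s^2/\sqrt{1+s^2}$, so its inner product with $K$ is at least $-s^2$. Sum over $s$.

(b) Call a coordinate plane $(h,i)$ *mixed* if $h\le k<i$. A rotation $R$ in a mixed plane has angle at most $\pi$ in absolute value, so $\|F(\cdot R)-F\|_{L^2}\le\pi\|\nabla F\|_{L^2}$.

A rotation in any other coordinate plane is the conjugate of a mixed rotation by a mixed quarter turn. By Givens elimination, every $R\in SO(p)$ is a product of at most $p^2/2$ coordinate rotations, and hence of at most $3p^2/2$ mixed ones. The triangle inequality gives $\|F(\cdot R)-F\|_{L^2}\le5p^2\|\nabla F\|_{L^2}$. Square and average over $R$. ∎

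**Proposition 4.** *Let $\sigma=1$, and let $s_1\ge s_2\ge\cdots$ be the singular values of $Y$. For $x\ge1$ and $u>0$,*

$$\mathbb P_\vartheta(s_k-s_{k+1}<u,\ s_1\le x)\le e^{2k}xu .$$

*Proof.* The density of the $\min(n,p)$ ordered singular values is proportional to

$$
\prod_{i<j}(s_i^2-s_j^2)\prod_is_i^{|n-p|}\ e^{-\sum_is_i^2/2}\int e^{\operatorname{tr}(\Omega V\operatorname{diag}(\ell)V^\top)/2}\,dV .
$$

Add $t\in[0,1/x]$ to each of $s_1,\dots,s_k$. No factor decreases except the Gaussian one, which loses at most a factor $e^{2k}$ when $s_1\le x$. The translates of the event by $t=ju$, for $0\le j\le\lfloor1/(xu)\rfloor$, are disjoint. Their probabilities sum to at most one. ∎

The remaining propositions use two published results.

**(R1)** (Silverstein and Choi, 1995; Bai and Yao, 2012.) Let $X$ have $n$ independent $N(0,\Sigma_n)$ rows, with $\|\Sigma_n\|$ bounded. Suppose that all but boundedly many eigenvalues of $\Sigma_n$ fall in finitely many groups. Group $j$ consists of $(\gamma_j+o(1))n$ equal eigenvalues tending to $w_j$, where $\gamma_j>0$ and $\max_jw_j>0$. Let $g_*$ minimize the strictly convex function

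$$
\psi(g)=\frac1g+\sum_j\frac{\gamma_jw_j}{1-w_jg},\qquad0<g<1/\max_jw_j .
$$

Then the spectral distribution of $XX^\top/n$ converges in probability to a law $\mu$ with right edge $\psi(g_*)$. Its transform $G(z)=\int(z-x)^{-1}d\mu(x)$ satisfies $G(\psi(g))=g$ for $0<g\le g_*$. For fixed $h$, if the $h$th largest eigenvalue of $\Sigma_n$ tends to $\xi$, then that of $XX^\top/n$ tends to $\psi(\min\{1/\xi,g_*\})$. (The passage from fixed to convergent population eigenvalues follows from Weyl's inequality.)

**(R2)** (Guionnet and Husson, 2022.) Let $T_n$ be symmetric $n\times n$ matrices of bounded norm. Suppose their spectral distributions converge to $\mu$ and their $k$ largest eigenvalues converge to $\lambda_1,\dots,\lambda_k$. For $U$ uniform among $n\times k$ matrices with orthonormal columns,

$$
\mathcal I(T_n):=\frac1n\log\int e^{\frac n2\operatorname{tr}(U^\top T_nU)}dU\to\frac12\sum_{h\le k}J(\lambda_h),\qquad
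J(\lambda)=\inf_{z\ge\lambda}\Big\{z-\int\log(z-x)\,d\mu(x)\Big\}-1 .
$$

We extend $J$ as a constant to the left of the right edge of $\mu$. By passing to subsequences, $\mathcal I(T_n)=\frac12\sum_{h\le k}J(\lambda_h(T_n))+o(1)$ even if the leading eigenvalues do not converge.

**Proposition 5.** *Under Assumption 1 there is $c_1=c_1(\eta,k,\gamma,\bar\theta)>0$ such that, for large $n$ and uniformly over $\vartheta\in\Theta$ and $\delta$,*

$$
|\hat\nu_P-\operatorname{tr}(\Omega\hat P)|\le\eta/5,\qquad|\hat\nu_\delta-\operatorname{tr}(\Omega\delta)|\le\eta/5
$$

*with probability at least $1-e^{-c_1n}$. Also $\operatorname{tr}(\Omega\hat P)-\sum_h\nu(\theta_h)\to0$ in probability, uniformly on $\Theta$.*

*Proof.* For $|t|\le1$, the matrix $Ye^{t\Omega/2}$ follows a factor model with the same $\sigma$ and strengths

$$
\theta_h(t)=(1+\theta_h)\,e^{t\theta_h/(1+\theta_h)}-1\ge0 .
$$

Let $\ell_h(t)$ be its squared singular values. By (R1) and compactness, the median of $\ell_h(t)/n$ differs from $\lambda(\theta_h(t))$ by $o(1)$, uniformly on $\Theta$. Singular values are Lipschitz functions of the underlying Gaussian matrix. So any fixed deviation from $\lambda(\theta_h(t))$ has exponentially small probability. At $t=0$, continuity shows that $\hat\nu_P$ is within any fixed distance of $\sum_h\nu(\theta_h)$, apart from such an event.

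Compress $Ye^{t\Omega}Y^\top$ to the $k$ leading left singular vectors of $Y$. Interlacing gives

$$
\sum_{h\le k}\log\frac{\ell_h(t)}{\ell_h}\ge\log\det(V_1^\top e^{t\Omega}V_1)\ge t\operatorname{tr}(\Omega\hat P).
$$

The second inequality is Jensen's, applied in an eigenbasis of $V_1^\top e^{t\Omega}V_1$.

The function $\sum_h\log\lambda(\theta_h(t))$ is continuously differentiable, jointly in $t$ and the strengths. Its derivative at $t=0$ is $\sum_h\nu(\theta_h)$. Taking $t=\pm t_0$ with $t_0$ small shows that $\operatorname{tr}(\Omega\hat P)$ is also within any fixed distance of $\sum_h\nu(\theta_h)$, except with exponentially small probability. This proves the claims about PCA.

For $\hat\nu_\delta$, let $u$ belong to an orthonormal basis of the range of $\delta$, chosen without the held-out rows. Then

$$
u^\top(\hat\Sigma_1\cdots\hat\Sigma_j-\Sigma^j)u=\sum_{i\le j}x_i^\top(\hat\Sigma_i-\Sigma)\Sigma^{j-i}u,\qquad x_i=\hat\Sigma_{i-1}\cdots\hat\Sigma_1u .
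$$

Each block has size proportional to $n$, so the norms $\|\hat\Sigma_i\|$ are bounded except with exponentially small probability. The pair $(x_i,u)$ is independent of block $i$. Conditionally on this pair, Bernstein's inequality makes any fixed deviation of the $i$th term exponentially unlikely.

Thus $\hat\nu_\delta$ is within $\eta/15$ of $\sum_jb_j\operatorname{tr}(\delta\Sigma^j)$ with the required probability. This sum is within $\eta/15$ of $\operatorname{tr}\{\delta(I-\Sigma^{-1})\}$, which equals $\operatorname{tr}(\Omega\delta)+O(n^{-1/3})$. ∎

**Proposition 6.** *Under Assumption 1 and (2), $n^{-1}\log Z_\pi\to k\phi(m_\star)/2$ in $\mathbb P_\pi$-probability. The Bayes risk tends to $\mathcal R(m_\star)$ and is attained asymptotically by a nonrandomized estimator. The same holds with a single block.*

*Proof.* Let block $j$ have rank $p_j$ and prior variance $\tau_j^2$. Put

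$$
w_j=\frac{\beta_j}{\beta_j+\gamma_j},\qquad W=\sum_jw_jP_j,\qquad T=YWY^\top/n .
$$

*Reduction to a spherical integral.* Integrating out $\Lambda$, the likelihood ratio given $M$ is

$$
\prod_j\det(I+\tau_j^2M^\top M)^{-p_j/2}\exp\Big[\frac{\tau_j^2}2\operatorname{tr}\{(I+\tau_j^2M^\top M)^{-1}M^\top YP_jY^\top M\}\Big].
$$

Write $M=U(M^\top M)^{1/2}$. Under the prior, $U$ is uniform and independent of $M^\top M$. The event $\mathcal M=\{\|M^\top M/n-I\|\le n^{-1/4}\}$ has prior probability tending to one, and hence posterior probability tending to one in probability. Uniformly on $\mathcal M$, the logarithm of the display is

$$
-\frac{kn}2\sum_j\gamma_j\log(1+\beta_j/\gamma_j)+\frac n2\operatorname{tr}(U^\top TU)+o_P(n). \tag{S.5}
$$

*The spectrum of $T$.* Given $\Lambda$, apply (R1) to $YW^{1/2}$, using $\Lambda^\top P_j\Lambda\to\beta_jI$. The $k$ largest population eigenvalues tend to $1/g$, where $g\in(0,1/\max_j w_j)$ solves

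$$
\frac1g=\sum_j\beta_jz_j,\qquad z_j=\frac{w_j}{1-w_jg}=\frac{\beta_j}{\gamma_j+\beta_j(1-g)}. \tag{S.6}
$$

The $k$ largest eigenvalues of $T$ therefore tend to $\lambda_*=\psi(\min\{g,g_*\})$, and the next one tends to the edge of $\mu$.

If $m_\star>0$, then (S.4) shows that $g=1-m_\star$. Moreover,

$$
g^2\psi'(g)=-1+\sum_j(g\beta_jz_j)\,\frac{\gamma_jg}{\gamma_j+\beta_jm_\star}<0 .
$$

So $\lambda_*$ lies strictly above the edge, and $G(\lambda_*)=1-m_\star$.

If $m_\star=0$, then $\sum_j\beta_j^2/\gamma_j\le1$. This gives $g\ge1$ and $\psi'(1)\le0$, and hence $G(\lambda_*)\ge1$.

In both cases the infimum defining $J(\lambda_*)$ is attained at $\psi(1-m_\star)$, and $J'(\lambda_*)=m_\star$.

*The marginal likelihood.* For $0<y\le g_*$,

$$
\int\log\{\psi(y)-x\}\,d\mu(x)=y\psi(y)-1-\log y+\sum_j\gamma_j\log(1-w_jy).
$$

Indeed, both sides have derivative $y\psi'(y)$, and their difference vanishes as $y\downarrow0$. By (S.4), $m_\star\psi(1-m_\star)=m_\star(1+\beta)$. Consequently

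$$
J(\lambda_*)=\phi(m_\star)+\sum_j\gamma_j\log(1+\beta_j/\gamma_j).
$$

Now (S.5) and (R2) give the limit of $n^{-1}\log Z_\pi$.

*The Bayes risk.* Let $Q$ be any estimator, and condition on its randomization. Put $X=YWQWY^\top/n$. Given $(M,Y)$, the rows of $\Lambda$ in a basis adapted to the blocks are independent Gaussian vectors, with covariance at most $(M^\top M)^{-1}$. The conditional mean of $\Lambda$ is $WY^\top U/\sqrt n+o_P(1)$. Since $Q$ has rank $k$ and $\Lambda^\top\Lambda\to\beta I$,

$$
\operatorname{tr}(\Omega Q)=\frac{\|Q\Lambda\|_F^2}{1+\beta}+o_P(1)=\frac{\operatorname{tr}(U^\top XU)}{1+\beta}+o_P(1).
$$

Let $\hat U$ contain the $k$ leading eigenvectors of $T$. The matrix $X$ has rank at most $k$, and its norm is bounded with probability tending to one. By (S.5) and (R2), for small fixed $t$,

$$
\begin{aligned}
\frac1n\log\mathbb E\big[1_{\mathcal M}e^{\frac{nt}2\operatorname{tr}(U^\top XU)}\mid Y\big]
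&=\mathcal I(T+tX)-\mathcal I(T)+o_P(1)\\
&=\frac{tm_\star}2\operatorname{tr}(\hat U^\top X\hat U)+o(t)+o_P(1).
\end{aligned}
$$

When $m_\star>0$, the last step is first-order perturbation of the $k$ eigenvalues above the gap. When $m_\star=0$, it follows from Weyl's inequality and $J'(\lambda_*)=0$. Chernoff's bound, with both signs of $t$, gives

$$
\operatorname{tr}(\Omega Q)=\frac{m_\star}{1+\beta}\cdot\frac{\|QWY^\top\hat U\|_F^2}n+o_P(1).
$$

The right side is maximized by projecting onto the span of $WY^\top\hat U$. It remains to show that $\|WY^\top\hat U\|_F^2/n\to k/(1-m_\star)$ when $m_\star>0$.

This quantity is a subgradient at $s=0$ of a convex function: the sum of the $k$ largest eigenvalues of $Y(W+sW^2)Y^\top/n$. For small $|s|$, (R1) shows that this function tends to $k\lambda_*(s)$. Here $\lambda_*(s)=\sum_j(\beta_j+\gamma_j)z_j$, where $g$ and $z_j=w_j/(1-w_jg)$ solve the first equation in (S.6) with weights $w_j+sw_j^2$.

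Differentiate at $s=0$, and put $\kappa=\sum_j\beta_jz_j^2$. We find $z_j'=z_j^2(1+g')$ and $1+g'=1/(1+g^2\kappa)$. Also $(\beta_j+\gamma_j)z_j^2=\beta_jz_j+g\beta_jz_j^2$. Hence

$$
\lambda_*'(0)=\frac{1/g+g\kappa}{1+g^2\kappa}=\frac1g=\frac1{1-m_\star}.
$$

Subgradients of convergent convex functions converge wherever the limit is differentiable, which proves the claim. Since $\operatorname{tr}\Omega\to k\beta/(1+\beta)$ and the loss is bounded, the Bayes risk tends to $\mathcal R(m_\star)$. ∎
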